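# Stimulus-Response Theory of Finite Automata under Noncontingent Reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Suppes's representation theorem for finite automata, reinforcement depends on the organism's previous response. This paper asks what happens if the experimenter instead reinforces the correct state on every trial. Fix a connected automaton with at least two states and a start-up letter. Let the letters be independent and identically distributed, and let each be presented by one of $N$ equally likely stimuli. The automaton is still learned, but the cost as $N\to\infty$ depends sharply on the probability that a random word of length $n$ fails to synchronize it. The expected number of trials has order $N\log N$, has order $N^{3/2}$, or is exponential in $N$, according as the exponential rate of this probability is below, equal to, or above $1/2$. In the middle case the expected number of errors has order $N\log N$ or $N^{3/2-2^{-k}}$ with $k\ge2$, and every $k$ occurs. Correcting the organism at random on half the trials removes the difficulty for all such automata, and no smaller rate does.

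## 1. INTRODUCTION

Suppes (1969) proved that conditioning can turn an organism into any connected finite automaton. The states are responses, and what is conditioned is the pattern formed by the previous response and the present stimulus. His schedule of reinforcement is contingent. If the last response was $r$ and the letter shown is $a$, the experimenter reinforces the successor of $r$ under $a$, whether or not $r$ was right. After a slip, therefore, the experimenter follows the organism into error and reinforces answers that may be wrong for the tape actually read.

A teacher with an answer key behaves differently. So does a teacher who works a problem before a class. Such a teacher gives the correct response at each step, whatever the pupil did before. I call this schedule *noncontingent*. The question of this paper is which automata it can teach efficiently.

The schedule has a hidden danger. An organism that has lost its place attaches the correct answer to the wrong pattern, and so destroys an association that may have been right. A discrepancy between pupil and teacher that survives the next letter is both carried forward in the response and stored in the state of conditioning. Roughly speaking, it is doubled. One may guess that learning is fast only if the automaton erases at least half of its discrepancies with each letter.

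The main theorem makes this exact. Suppose that each letter is presented by one of $N$ stimuli, as a grammatical category is presented by one of many words. Let $u_n$ be the probability that a random word of length $n$ does not send all states to one state, and let $U(z)=\sum u_nz^n$. For a fixed automaton with a start-up letter, and independent letters with a fixed distribution, the orders of magnitude are as follows.

| Schedule and automaton | Expected trials | Expected errors |
|---|---|---|
| Contingent, any automaton | $N\log N$ | $N$ |
| Noncontingent, $U(2)<\infty$ | $N\log N$ | $N$ |
| Noncontingent, radius of convergence 2, simple pole at 2 | $N^{3/2}$ | $N\log N$ |
| Noncontingent, radius 2, pole of order $k\ge2$ at 2 | $N^{3/2}$ | $N^{3/2-2^{-k}}$ |
| Noncontingent, radius less than 2 | $e^{\Theta(N)}$ | $e^{\Theta(N)}$ |

Suppes's two examples fall on opposite sides. His two-state maze is in the last row whenever fewer than half the trials are start-up trials. His two-state automaton for carrying in decimal addition, with uniformly random digits, is in the second row. The same automaton in base two is in the third. Suppes also asked for a scale of complexity that reflects the difficulty of training. The table gives one such scale, with infinitely many levels.

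Among later developments of Suppes's theorem, Arbib (1969) criticized its demands on memory. Suppes (1977) reviews an asymptotic extension to reinforcement that says only "right" or "wrong." The closest work to the present question is in machine learning. The contingent schedule resembles the method of Ross, Gordon, and Bagnell (2011), in which an expert labels the states that the learner visits. The noncontingent schedule with occasional correction is a tabular, constant-rate form of scheduled sampling (Bengio, Vinyals, Jaitly, and Shazeer, 2015; see also Venkatraman, Hebert, and Bagnell, 2015). Huszár (2015) showed that an idealized objective for scheduled sampling is inconsistent for random target sequences. That objection does not apply here, since the target is determined by the input and perfect performance, once reached, is permanent. I know of no earlier criterion for when it is reached quickly.

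The rates have relatives elsewhere. The logistic epidemic dies out in time of order $\log N$, $\sqrt N$, or $e^{\Theta(N)}$ in its three regimes (see Doering, Sargsyan, and Sander, 2005; Brightwell, House, and Luczak, 2018). Exponents that halve from level to level occur in the mean-field theory of coupled percolation processes (Täuber, Howard, and Hinrichsen, 1998). These results suggest the form of the answer, but they do not apply to our process, in which wrong associations combine into new kinds of error and also determine which patterns are sampled. The proof below rests on the observation that all interaction between errors enters as the slack in a triangle inequality.

Section 2 constructs suitable metrics on the states of an automaton. Section 3 defines the learning model and derives its basic estimates. The classification is proved in Sec. 4. Section 5 treats the examples and the limits of the result.

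## 2. AUTOMATA

**DEFINITION 1.** An *automaton with random input* consists of a set $A$ of $p\ge2$ states, an initial state $s_0$, a finite alphabet $\Sigma$, a transition function $(q,a)\mapsto qa$, and letter probabilities $\tau_a>0$ summing to 1, such that

(i) every state is $s_0w$ for some word $w$;

(ii) some letter $\sigma_0$, the *start-up letter*, satisfies $q\sigma_0=s_0$ for all $q$.

Suppes adjoins the start-up stimulus to the alphabet; here it is counted as a letter, with probability $\tau_0$. Random words have independent letters with law $\tau$. A word $w$ is *synchronizing* if $qw$ does not depend on $q$. Let $u_n$ be the probability that a random word of length $n$ is not synchronizing, and put $U(z)=\sum_{n\ge0}u_nz^n$.

Fix a number $\beta\in(0,1]$. In Sec. 3, $1-\beta$ will be the probability of correction. The table above is the case $\beta=1$.

**DEFINITION 2.** The automaton is *supercritical* if $U(z)=\infty$ for some $0<z<2\beta$. Otherwise it has *order* $k$ if $U(z)=\Theta((2\beta-z)^{-k})$ as $z\uparrow2\beta$.

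For functions $f$ on $A\times A$, define
$$(Lf)(q,r)=2\beta\sum_a\tau_af(qa,ra).$$
Let $\delta(q,r)$ be 1 if $q\ne r$ and 0 otherwise. Then $(2\beta)^{-n}L^n\delta(q,r)$ is the probability that $qw\neq rw$ for a random word $w$ of length $n$. Thus $u_n$ lies between the maximum and the sum of these probabilities. The series
$$G(\zeta)=\sum_{n\ge0}\zeta^{-n-1}L^n\delta$$
has entries rational in $\zeta$ and satisfies $LG=\zeta G-\delta$. For $\zeta>0$ it converges exactly when $U(2\beta/\zeta)$ does, and its sum is then a metric. So an automaton that is not supercritical has an integer order $k\ge0$, namely the order of the pole of $G$ at 1.

Part (b) of the next lemma is an analogue, for pseudometrics, of the nonnegative Jordan chains of Rothblum (1975).

**LEMMA 1.** (a) *If the automaton is supercritical, then $Ld=\Lambda d$ for some nonzero pseudometric $d$ and some $\Lambda>1$.*

(b) *If it has order $k$, there are nonzero pseudometrics $d_1,\dots,d_{k+1}$ such that, with $d_0=0$,*
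$$Ld_j=d_j+d_{j-1}\quad(1\le j\le k),\qquad Ld_{k+1}=d_{k+1}+d_k-\delta. \tag{1}$$
*Moreover $Ld_j\le\frac32d_j$ for every $j$, and $d_{k+1}$ is a metric.*

*Proof.* (a) Let $\Lambda>1$ be the infimum of the positive $\zeta$ at which $G$ converges. The coefficients are nonnegative, so by Pringsheim's theorem $G$ has a pole at $\Lambda$. Its leading Laurent coefficient $d$ is a nonzero limit of metrics, and $Ld=\Lambda d$.

(b) Write $z^kG(1+z)=\sum_{i\ge1}f_iz^{i-1}$, where $f_1\ne0$. For a large number $K$, put $d_j=\sum_{i\le j}K^{j-i}f_i$. Then
$$F(z)=\sum_{j\ge1}d_jz^{j-1}=\frac{z^kG(1+z)}{1-Kz}\qquad\text{satisfies}\qquad LF-F=zF-\frac{z^k\delta}{1-Kz}.$$
Comparing coefficients gives (1).

Each $d_j$ is symmetric and vanishes on the diagonal. Let $\ell$ be one of the finitely many functionals $f\mapsto f(q,r)$ or $f\mapsto f(q,r)+f(r,s)-f(q,s)$. Since $\ell(G(1+z))\ge0$ for $z>0$, the first nonzero $\ell(f_i)$, if there is one, is positive. For $K$ large we therefore have $\ell(d_j)\ge2\ell(d_{j-1})\ge0$ for all $j\le k+1$. Hence the $d_j$ are nonzero pseudometrics with $d_{j-1}\le d_j/2$, and $Ld_j\le\frac32d_j$.

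Finally, if $d_{k+1}(q,r)=0$, then $0\le Ld_{k+1}(q,r)=-\delta(q,r)$, so $q=r$. ∎

## 3. THE STIMULUS-RESPONSE MODEL

The responses are the states. Each letter $a$ has $N$ stimuli $(a,1),\dots,(a,N)$. A *pattern* is a triple $(r,a,i)$ consisting of a response and a stimulus. The $N$ patterns with given $r$ and $a$ form the *cell* $(r,a)$. Each pattern is either unconditioned or conditioned to one response.

Fix a conditioning probability $c\in(0,1]$ and guessing probabilities $\rho_s>0$, $s\in A$. The *configuration* at time $t$ consists of the correct state $q_t$, the response $r_t$ retained by the organism, and the conditioning of all patterns.

**DEFINITION 3.** In the *noncontingent model*, trial $t$ leads from time $t$ to time $t+1$ by the following steps, with all random choices independent.

(i) *Sampling.* Stimulus $(a,i)$ is presented with probability $\tau_a/N$, and the pattern $(r_t,a,i)$ is sampled.

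(ii) *Response.* The organism gives the response $s$ to which this pattern is conditioned. If the pattern is unconditioned, $s$ is drawn from $\rho$.

(iii) *Conditioning.* The response $q_{t+1}=q_ta$ is reinforced. With probability $c$ the sampled pattern is *renewed*, that is, conditioned to $q_{t+1}$. No other conditioning changes.

(iv) *Correction.* With probability $\beta$, $r_{t+1}=s$. Otherwise $r_{t+1}=q_{t+1}$.

In the *blank start*, $q_0=r_0=s_0$ and all patterns are unconditioned.

For $\beta=1$ the organism is that of Suppes's theorem, with stimulus set $\Sigma\times\{1,\dots,N\}$. Only the schedule differs. His *contingent model* reinforces $r_ta$, and conditions the pattern to it, in step (iii).

**DEFINITION 4.** The *learning time* $T$ is the first $t$ at which $r_t=q_t$ and every pattern $(r,a,i)$ is conditioned to $ra$. A trial is an *error* if $s\ne q_ta$. The total number of errors is $\mathcal E$.

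From time $T$ on the organism is the automaton, so $\mathcal E\le T$. From the blank start,
$$E\sum_{t\ge0}\delta(q_t,r_t)=\beta\,E\mathcal E. \tag{2}$$

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. They may depend on the automaton and on $\tau,c,\rho,\beta$, but not on $N$, the time, or the starting configuration. Unless stated otherwise, $N$ is sufficiently large. We write $E_t$ for expectation given the history up to time $t$, and $\Delta X_t=X_{t+1}-X_t$.

Call a pseudometric $d$ *admissible* if $d\neq0$ and $d(q,r)=0$ implies $d(qa,ra)=0$ for all $a$. The metric $\delta$ and the nonzero pseudometrics of Lemma 1 are admissible.

Given an admissible $d$, the *weight* of a pattern in cell $(r,a)$ is the expected value of $d(ra,s)$, where $s$ is the response it evokes. A pattern is *faulty* if its weight is positive. Every unconditioned pattern is faulty. Let $Z_t$ be the number of faulty patterns and $W_t$ their total weight, and put
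$$D_t=d(q_t,r_t),\qquad V_t=(\beta/c)W_t+D_t .$$
The following facts are immediate.

- $\kappa(Z_t+D_t)\le V_t\le C(Z_t+D_t)\le CN$, and $|\Delta V_t|\le C$.
- The positive values of $V_t$ and $D_t$ are at least $\kappa$.
- Once $V_t=0$, it remains 0. If $d$ is a metric, this first happens at time $T$.

On trial $t$, write $x=q_ta$ and $y=r_ta$, and define
$$S_t=\beta\,[\,d(x,y)+d(y,s)-d(x,s)\,]\ge0,\qquad m_t=E_t\,d(y,s).$$

**LEMMA 2.** *For admissible $d$,*
$$E_t\Delta V_t=(Ld-d)(q_t,r_t)-E_tS_t, \tag{3}$$
$$E_tS_t\le CD_tZ_t/N, \tag{4}$$
$$E_t(\Delta W_t)^2+E_t(\Delta D_t)^2\le C(D_t+m_t),\qquad m_t\le C\min\{Z_t/N,\ D_t+E_tD_{t+1}\}. \tag{5}$$
*If $Ld\le\frac32d$, then also*
$$E_tD_{t+1}\le\tfrac34D_t+CZ_t/N. \tag{6}$$

*Proof.* A renewed pattern receives weight $d(x,y)$. Therefore
$$E_t\Delta W_t=c\,E_t[d(x,y)-d(y,s)],\qquad E_tD_{t+1}=\beta E_td(x,s)=\beta E_t[d(x,y)+d(y,s)]-E_tS_t. \tag{7}$$
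Since $2\beta E_td(x,y)=Ld(q_t,r_t)$, this gives (3).

The triangle inequality gives $S_t\le2\beta\min\{d(x,y),d(y,s)\}$. Here $d(x,y)\le CD_t$ by admissibility. Also $d(y,s)>0$ only if a faulty pattern is sampled, which has probability at most $Z_t/N$. This proves (4) and $m_t\le CZ_t/N$, and then (6) follows from (7).

The other bound on $m_t$ follows from $d(y,s)\le d(x,y)+d(x,s)$. Finally, $\Delta W_t$ and $\Delta D_t$ are bounded and have expected absolute values at most $C(D_t+m_t)$. This gives the rest of (5). ∎

A badly conditioned organism might avoid some response and so shelter its faults from repair. The next lemma shows that it cannot do so for long.

**LEMMA 3.** *From any configuration, the expected number of trials until a given pattern is renewed is at most $CN$.*

*Proof.* Let the pattern be $(r,a,i)$, and let $\nu$ be this number of trials, truncated at an arbitrary integer. A trial with $r_t=r$ renews the pattern with probability $c\tau_a/N$. Hence
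$$E\#\{1\le t\le\nu:r_t=r\}\le1+N/(c\tau_a).$$

Let $H_t\le CN$ be the number of patterns conditioned to $r$. Let $\pi_t$ be the conditional probability of sampling one of them on trial $t$. Then
$$E_t\Delta H_t=c\,[\Pr\nolimits_t(q_{t+1}=r)-\pi_t],\qquad \Pr\nolimits_t(r_{t+1}=r)\ge\beta\pi_t .$$
Summing over $t<\nu$ gives $E\#\{1\le t\le\nu:q_t=r\}\le CN$.

By Definition 1, from any configuration the correct state equals $r$ at one of the next $p$ times with probability at least $\kappa$. Summing this over $t<\nu$ gives $\kappa E\nu\le p(CN+p)$. Now remove the truncation. ∎

Call two faulty patterns *twins* if they lie in the same cell and are either conditioned to the same response or both unconditioned. Let $\Pi_t$ be the number of pairs of twins. The faulty patterns fall into a bounded number of classes of mutual twins, so
$$V_t^2\le C(\Pi_t+1). \tag{8}$$
We now count faults and twins by their births and lifetimes, as in the queueing formula of Little (1961).

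**LEMMA 4.** *For admissible $d$, any starting configuration, and any stopping time $\nu\le\infty$,*
$$E\sum_{t<\nu}V_t\le CN\Big(V_0+E\sum_{t<\nu}D_t\Big), \tag{9}$$
$$E\sum_{t<\nu}\Pi_t\le CN^2\Big(V_0+E\sum_{t<\nu}S_t\Big). \tag{10}$$

*Proof.* A pattern faulty at time $t$ either was faulty at time 0 and has not been renewed, or was last renewed on a trial $u<t$ with $D_u>0$. By Lemma 3, each such spell has conditional expected length at most $CN$. This proves (9).

At time 0 there are at most $Z_0^2\le CNV_0$ pairs of twins. Suppose trial $u$ presents the letter $a$, and cell $(r_u,a)$ has $n$ patterns conditioned to $x=q_ua$. A renewal on this trial places the renewed pattern in at most $n$ pairs of twins, and in none if $d(x,y)=0$. On the other hand, with probability at least $n/N$ the response is $s=x$, and then $S_u=2\beta d(x,y)$.

So the conditional expected number of pairs formed on trial $u$ is at most $CN\,E_uS_u$. Follow each pair until one of its members is next renewed, and apply Lemma 3. This proves (10). ∎

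## 4. CLASSIFICATION OF FINITE AUTOMATA

We first record the cost of the contingent model. There no pattern is ever conditioned wrongly. A given pattern is conditioned within $p+1$ trials with probability at least $\kappa/N$, by a start-up letter, a suitable word, and correct guesses. A union bound gives $ET=O(N\log N)$. The expected number of guesses is $p|\Sigma|N/c$, and every error occurs on a guess or between a guess and the next start-up trial. Hence $E\mathcal E=O(N)$.

The matching lower bounds hold under either schedule. All $N$ stimuli of a letter must be presented before time $T$, so $ET\ge N\log N$ by the coupon collector's bound. The first sampling of each pattern produces a guess, which is wrong with probability at least $\min_s\rho_s$. Hence $E\mathcal E\ge\kappa N$ whenever $T$ is finite with probability 1.

**CLASSIFICATION THEOREM FOR NONCONTINGENT REINFORCEMENT.** *Fix an automaton with random input and the parameters $c,\rho,\beta$. In the noncontingent model with blank start, $T$ is finite with probability 1 for every $N\ge1$. As $N\to\infty$ the following hold.*

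(i) *If the automaton has order 0, then $ET=\Theta(N\log N)$ and $E\mathcal E=\Theta(N)$.*

(ii) *If it has order 1, then $ET=\Theta(N^{3/2})$ and $E\mathcal E=\Theta(N\log N)$.*

(iii) *If it has order $k\ge2$, then $ET=\Theta(N^{3/2})$ and $E\mathcal E=\Theta(N^{3/2-2^{-k}})$.*

(iv) *If it is supercritical, then $ET$ and $E\mathcal E$ are both $e^{\Theta(N)}$. Moreover, for some $\kappa>0$, the expected number of errors in the first $n$ trials is at least $\kappa n$ whenever $N/\kappa\le n\le e^{\kappa N}$.*

*Proof.* There are seven steps.

**Step 1. A general upper bound.** Take $d=\delta$ and any $N\ge1$. If $Z>0$, some cell $(r,a)$ contains at least $\kappa Z$ faulty patterns. Let $w$ be a shortest word with $s_0w=r$. With probability at least $\kappa Z/N$, the next letters spell $\sigma_0wa$, all these trials are renewals, and the last stimulus belongs to a faulty pattern of that cell.

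On this event some faulty pattern is sampled, and $x=y$ on every trial up to and including the first such sampling. So $Z$ falls by one within $p+1$ trials. Repeat this until $Z=0$, and finish with one start-up letter. From any configuration we obtain
$$\Pr(T\le CN)\ge\tau_0\prod_{z=1}^{Z_0}(\kappa z/N)\ge e^{-CN},$$
because $Z_0\le CN$ and $z!/N^z\ge e^{-N}$. Hence $ET\le e^{CN}$.

**Step 2. The supercritical case.** Take $d$ and $\Lambda$ from Lemma 1(a). Choose $\alpha\in(0,1)$ with $(1+\alpha)\Lambda>2$, and put $Y_t=\alpha(\beta/c)W_t+D_t$. By (7),
$$E_t\Delta Y_t=\big(\tfrac12(1+\alpha)\Lambda-1\big)D_t+(1-\alpha)\beta m_t-E_tS_t .$$
By (4) there is an $\varepsilon>0$ such that $E_t\Delta Y_t\ge\kappa(D_t+m_t)$ whenever $Y_t\le\varepsilon N$. We may take $\varepsilon$ so small that $Y_0\ge\varepsilon N$ at the blank start.

The increments of $Y$ are bounded. By (5) and Taylor's formula, there is therefore a constant $\eta>0$ with $E_te^{-\eta\Delta Y_t}\le1$ whenever $Y_t\le\varepsilon N$. Consequently
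$$Ee^{-\eta Y_{t+1}}\le Ee^{-\eta Y_t}+Ce^{-\eta\varepsilon N},$$
and $\Pr(Y_t\le\varepsilon N/2)\le C(t+1)e^{-\eta\varepsilon N/2}$.

Thus $EV_t\ge\kappa N$ for $t\le e^{\kappa N}$. By (9), $E\sum_{t<n}D_t\ge\kappa n-CN$ for $n\le e^{\kappa N}$. Since $D_{t+1}>0$ only if trial $t$ is an error, this and Step 1 prove (iv).

**Step 3. Order 0.** Take $d=d_1$, which is a metric. By (1) and (3), $E_t\Delta V_t\le-\delta(q_t,r_t)$. Hence $E\sum_t\delta(q_t,r_t)\le V_0$ from any configuration, and (2) gives $E\mathcal E=O(N)$.

By (9), $E\sum_tV_t\le CNV_0$. As $EV_t$ is nonincreasing, it falls to $V_0/2$ within $CN$ trials. By the Markov property,
$$\Pr(T>t)\le C\,EV_t\le CNe^{-\kappa t/N}.$$
So $ET=O(N\log N)$. The lower bounds were given before the theorem.

In the remaining steps the order is $k\ge1$, and a superscript $(j)$ marks quantities formed from $d_j$. By (1) and (3), with $D^{(0)}=V^{(0)}=0$,
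$$E_t\Delta V_t^{(j)}=D_t^{(j-1)}-E_tS_t^{(j)}\quad(1\le j\le k),\qquad E_t\Delta V_t^{(k+1)}=D_t^{(k)}-\delta(q_t,r_t)-E_tS_t^{(k+1)}. \tag{11}$$

**Step 4. The upper bound on the time.** We show that $ET\le CN^{3/2}$ from any configuration. It suffices to show, for $1\le j\le k+1$, that once $V^{(j-1)}=0$, the expected time for $V=V^{(j)}$ to vanish is at most $CN^{3/2}$. In this situation (11) shows that $V$ is a nonnegative supermartingale and that $E\sum_tS_t\le V_0$.

We claim that, for $h$ bounded below by a positive constant,
$$E\#\{t:h\le V_t<2h\}\le C\min\{Nh,\ N^2/h\}. \tag{12}$$
Summing (12) over dyadic $h$ gives the bound. By the strong Markov property we may assume $h\le V_0<2h$.

If $h\ge\sqrt N$, then $V_t\ge h$ implies $\Pi_t\ge\kappa h^2$, by (8). By (10), $E\sum_t\Pi_t\le CN^2h$. This gives (12).

Suppose $h<\sqrt N$. Let $\nu\le\infty$ be the first time at which $V\ge4h$. The maximal inequality gives $\Pr(\nu<\infty)\le\frac12$. Put $l=p^2$.

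If $t<\nu$, there are only $O(\sqrt N)$ faulty patterns. So with conditional probability at least $(c\beta/2)^l$, each of the next $l$ trials samples a pattern of weight zero, renews it, and is uncorrected. On such a trial $u$,
$$\Delta V_u=(1+\beta/c)D_{u+1}-D_u.$$
If $D_t>0$, these $l$ increments cannot all vanish, for $d$ would then take $l+1$ distinct values. A nonzero increment of this form has absolute value at least $\kappa$. It follows that
$$E\sum_{t<\nu}D_t\le C\,E\sum_{u<\nu+l}(\Delta V_u)^2 .$$

Up to time $\nu+l$ we have $V\le h'$, where $h'=4h+C$. Since $E_u\Delta V_u\le0$, the conditional expected increment of $(h'-V_u)^2$ is then at least $E_u(\Delta V_u)^2$. So $E\sum_{t<\nu}D_t\le Ch'^2\le Ch^2$.

Now (9) gives $E\sum_{t<\nu}V_t\le CNh^2$. The expected time spent in $[h,2h)$ before $\nu$ is therefore at most $CNh$. If $\nu<\infty$, restart at the next visit to $[h,2h)$. Each restart has conditional probability at most $\frac12$, and (12) follows.

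**Step 5. The upper bound on errors.** Consider a block of $n$ trials, $N\le n\le N^2$, beginning from a possibly random configuration. Number its times from 0. For $1\le j\le k$ put
$$B_j=E\sum_{t<n}D^{(j)}_t,\qquad R_j=E\sum_{t<n}\big(V^{(j)}_t\big)^2,\qquad \xi_j=(N/n)^{2^{1-j}},$$
and let $B_0=0$. By (11), $E\sum_{t<n}S^{(j)}_t\le EV_0^{(j)}+B_{j-1}$. With (8) and (10) this gives the first inequality below. The second comes from summing (6) and applying the Cauchy-Schwarz inequality.
$$R_j\le CN^2\big(EV^{(j)}_0+B_{j-1}\big)+Cn,\qquad B_j\le C+C\sqrt{nR_j}/N. \tag{13}$$

Suppose that $EV_0^{(1)}\le CN^2/n$. Then
$$R_j\le CnN^2\xi_j^2,\qquad B_j\le Cn\xi_j\qquad(1\le j\le k). \tag{14}$$
For $j=1$ this is immediate from (13). For $j\ge2$ it follows by induction, since $V_0^{(j)}\le CN\le Cn\xi_{j-1}$ and $\xi_{j-1}=\xi_j^2$.

Now start from any configuration, and let $v(t)=EV_t^{(1)}$, which is nonincreasing. Applying (13) to the block $[n,2n)$ gives
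$$n\,v(2n)^2\le CN^2v(n)+Cn.$$
Thus $g(n)=nv(n)/N^2$ satisfies $g(2n)^2\le C(g(n)+1)$ and $g(N)\le C$. So $g$ is bounded on the values $n=2^iN\le N^2$, and (14) applies to each of the corresponding blocks $[n,2n)$.

By Step 4, there is a number $n^*=2^iN\le CN^{3/2}$ such that $\Pr(T>n^*)\le\frac12$ from every configuration. By the last part of (11) and by (14),
$$E\sum_{t<n^*}\delta(q_t,r_t)\le CN+E\sum_{t<n^*}D_t^{(k)}\le CN+CN\sum_{i\ge0:\ 2^iN<n^*}2^{\,i(1-2^{1-k})}.$$
This is $O(N\log N)$ for $k=1$ and $O(N^{3/2-2^{-k}})$ for $k\ge2$. Restarting every $n^*$ trials at most doubles the bound. By (2), the upper bounds on $E\mathcal E$ follow.

**Step 6. The lower bound on the time, and on errors for order 1.** Take $d=d_1$ and the blank start, so that $V_0\ge\kappa N$ and $E_t\Delta V_t=-E_tS_t$.

Let $\varphi(v)=\log(\sqrt N+v)$, for which $\varphi''\ge-1/N$. By (4) and (5),
$$E_t\Delta\varphi(V_t)\ge-(C/N)(D_t+E_tD_{t+1}).$$
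Since $V_t$ eventually vanishes, summation gives
$$E\sum_tD_t\ge\kappa N[\varphi(V_0)-\varphi(0)]\ge\kappa N\log N.$$
By (2), this is the lower bound on errors in (ii).

Next, restart the clock when $V$ first falls to $\sqrt N$ or below. Then $\sqrt N-C\le V_0\le\sqrt N$. Let $n=\lfloor\varepsilon N^{3/2}\rfloor$ with $0<\varepsilon\le1$. Since $EV_t\le\sqrt N$, summing (6) gives $E\sum_{t<n}D_t\le C\varepsilon N$ for $N\geq1/\varepsilon$, with $C$ independent of $\varepsilon$.

Stop $V$ at time $n$ or when it leaves $(\frac12\sqrt N,2\sqrt N)$, and take its Doob decomposition. By (4), the decreasing part has expected size at most $C\varepsilon\sqrt N$. By (5), the martingale part has variance at most $C\varepsilon N$. The inequalities of Markov and Doob show that $V$ leaves the interval by time $n$ with probability at most $C\varepsilon$. Fix $\varepsilon$ so that this is at most $\frac12$. Then $ET\ge n/2\ge\kappa N^{3/2}$.

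**Step 7. The lower bound on errors for order $k\ge2$.** Use the block of $n$ trials just constructed, with the notation of Step 5. Since $V_0^{(1)}\le\sqrt N\le N^2/n$, the bounds (14) hold. We prove by induction that
$$B_j\ge\kappa n\xi_j\qquad(1\le j\le k). \tag{15}$$
By Step 6, $E\sum_{t<n}V^{(1)}_t\ge n\sqrt N/4\ge\kappa N^2$. So (9) gives $B_1\ge\kappa N=\kappa n\xi_1$.

Let $2\le j\le k$, and assume (15) for $j-1$. Put $h=KN\xi_j$, with a constant $K\ge1$ to be chosen. Note that $h\ge\sqrt N$. Until $K$ is chosen, constants do not depend on it. Define
$$\phi(v)=\int_0^v\max\{1-z/h,0\}\,dz,\qquad \psi_t=1-\phi'(V^{(j)}_t)=\min\{1,V_t^{(j)}/h\}.$$
We have $0\le\phi\le h/2$, and $\phi'$ has Lipschitz constant $1/h$. By (11),
$$E_t\Delta\phi(V^{(j)}_t)\ge(1-\psi_t)\big(D_t^{(j-1)}-E_tS^{(j)}_t\big)-E_t\big(\Delta V^{(j)}_t\big)^2/(2h).$$
The factor $1-\psi_t$ vanishes unless $V_t^{(j)}<h$. So (4) gives $(1-\psi_t)E_tS_t^{(j)}\le ChD_t^{(j)}/N$. Sum over $t<n$, using (5) and $1/h\le h/N$. The result is
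$$B_{j-1}-X\le Ch\,(1+B_j/N),\qquad\text{where }X=E\sum_{t<n}\psi_tD^{(j-1)}_t. \tag{16}$$

To bound $X$, use $\psi_{t+1}\le\psi_t+C/h$ and (6):
$$E\big[\psi_{t+1}D^{(j-1)}_{t+1}\big]\le\tfrac34E\big[\psi_tD_t^{(j-1)}\big]+\frac{C}{Nh}E\big[V_t^{(j)}V_t^{(j-1)}\big]+\frac Ch\,ED_{t+1}^{(j-1)}.$$
Sum over $t<n-1$, and apply the Cauchy-Schwarz inequality and (14). This gives
$$X\le C+\frac{C\sqrt{R_jR_{j-1}}}{Nh}+\frac{CB_{j-1}}h\le C+\frac{Cn\xi_{j-1}}K+\frac{CB_{j-1}}{\sqrt N}.$$
By the induction hypothesis, we can fix $K$ so that $X\le B_{j-1}/2$ for all large $N$. Then (16) yields
$$N+B_j\ge\kappa n\xi_{j-1}/\xi_j=\kappa n\xi_j .$$
For $j\ge2$ we have $n\xi_j\ge\kappa N^{5/4}$, so the term $N$ may be dropped. This proves (15).

Finally, $n\xi_k=\Theta(N^{3/2-2^{-k}})$ and $d_k\le C\delta$. So (2) and (15) give the lower bound on errors in (iii). ∎

**COROLLARY ON CORRECTION.** *If $\beta\le\frac12$, every automaton with random input has order 0. If $\beta>\frac12$, some two-state automaton with random input is supercritical. If $\beta<\frac12$, then from the blank start, for every $N\ge1$,*
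$$E\mathcal E\le\frac{p\,|\Sigma|\,N}{c\,(1-2\beta)}.$$

*Proof.* We always have $u_n\le(1-\tau_0)^n$, so $U(1)<\infty$. Equality holds when all letters except $\sigma_0$ permute the states. Such an automaton is supercritical if $2\beta(1-\tau_0)>1$.

For the last statement use (3), which is exact for every $N$, with $d=\delta$. Since $L\delta\le2\beta\delta$,
$$(1-2\beta)\,E\sum_t\delta(q_t,r_t)\le V_0\le(\beta/c)\,p|\Sigma|N.$$
Now apply (2). ∎

The cost also cannot be avoided by choosing other internal states for the same language.

**COROLLARY ON REGULAR LANGUAGES.** *Consider the connected automata accepting a given regular language, other than the empty language and the set of all words. Adjoin a start-up letter to each, and fix $\tau$ and $\beta$. If the minimal automaton is supercritical, all of them are. If it has order $k$, each of them has order at least $k$ or is supercritical.*

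*Proof.* Each of them maps homomorphically onto the minimal automaton. A word that synchronizes it therefore synchronizes the minimal automaton. So the minimal automaton has the smallest $u_n$ for every $n$. ∎

## 5. THE MAZE, ADDITION, AND COUNTING

In this section $\beta=1$.

**The maze.** In Suppes's maze a black card means "repeat the last turn" and a white card means "reverse it." Both cards permute the two states, so $u_n=(1-\tau_0)^n$. The maze has order 0 if $\tau_0>\frac12$ and order 1 if $\tau_0=\frac12$. It is supercritical if $\tau_0<\frac12$. Thus, as soon as a run contains more than one choice point on average, reinforcing the correct turn takes a number of trials exponential in $N$. Reinforcing the turn consistent with the animal's previous turn takes $\Theta(N\log N)$.

**Addition.** Consider column addition of two numbers in base $b$, with independent uniform digits. Take the carry as the response and disregard the output digit. The column $(0,0)$ serves as a start-up letter. A column whose digits sum to $b-1$ preserves the carry, and every other column determines it. Hence $u_n=b^{-n}$. Carrying has order 0 in every base $b\ge3$. In base 2 it has order 1, and requires $\Theta(N^{3/2})$ trials and $\Theta(N\log N)$ errors.

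**Counting.** Let the states be $0,1,\dots,k$, with $s_0=0$. One letter, of probability $\frac12$, leaves the state unchanged. A second, of probability $\frac14$, sends $q$ to $\min\{q+1,k\}$. The start-up letter has probability $\frac14$. A word fails to synchronize exactly when it contains no start-up letter and fewer than $k$ increments. Therefore
$$U(z)=\sum_{i=0}^{k-1}\frac{(z/4)^i}{(1-z/2)^{i+1}} .$$
Counting to $k$ has order $k$. So every level of the classification is occupied, and counting to $2,3,4,\dots$ costs on the order of $N^{5/4},N^{11/8},N^{23/16},\dots$ errors.

**Limits of the result.** The theorem concerns a fixed automaton with many stimuli per letter and independent letters. It gives no threshold for $N=1$ with a growing number of states, or for correlated input.

It also assumes reinforcement on every trial, and this assumption matters. A teacher who never observes the responses can succeed quickly by withholding reinforcement. Use stages $0,1,\dots,p$ of $KN\log N$ trials each. In stage 0, reinforce the correct state only on start-up trials. In stage $j\ge1$, reinforce it only on the $j$th trial after a start-up trial of that stage. Unreinforced trials leave the conditioning unchanged.

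Stage 0 conditions no pattern wrongly, and its task is to complete the start-up cells. The task of stage $j$ is to complete the cells $(r,a)$ with $r$ at distance $j-1$ from $s_0$. If the earlier stages have succeeded, then $r_t=q_t$ on every reinforced trial of stage $j$, so again no pattern is conditioned wrongly. In each stage, every pattern to be learned is renewed with probability at least $\kappa/N$ in any $p+1$ consecutive trials. For large $K$, a union bound shows that the whole table is correct at the end with probability $1-O(1/N)$.

For a supercritical automaton, then, a teacher who gives the right answer on selected trials is exponentially faster than one who gives it on all of them.

## REFERENCES

Arbib, M. A. Memory limitations of stimulus-response models. *Psychological Review*, 1969, **76**, 507–510.

Bengio, S., Vinyals, O., Jaitly, N., and Shazeer, N. Scheduled sampling for sequence prediction with recurrent neural networks. *Advances in Neural Information Processing Systems*, 2015, **28**. arXiv:1506.03099.

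Brightwell, G., House, T., and Luczak, M. Extinction times in the subcritical stochastic SIS logistic epidemic. *Journal of Mathematical Biology*, 2018, **77**. arXiv:1312.7449.

Doering, C. R., Sargsyan, K. V., and Sander, L. M. Extinction times for birth-death processes: Exact results, continuum asymptotics, and the failure of the Fokker-Planck approximation. *Multiscale Modeling and Simulation*, 2005, **3**, 283–299.

Huszár, F. How (not) to train your generative model: Scheduled sampling, likelihood, adversary? 2015. arXiv:1511.05101.

Little, J. D. C. A proof for the queuing formula: $L=\lambda W$. *Operations Research*, 1961, **9**, 383–387.

Ross, S., Gordon, G. J., and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. *Proceedings of AISTATS*, 2011.

Rothblum, U. G. Algebraic eigenspaces of nonnegative matrices. *Linear Algebra and its Applications*, 1975, **12**, 281–292.

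Suppes, P. Stimulus-response theory of finite automata. *Journal of Mathematical Psychology*, 1969, **6**, 327–355.

Suppes, P. Learning theory for probabilistic automata and register machines, with applications to educational research. In H. Spada and W. F. Kempf (Eds.), *Structural models of thinking and learning*. Bern: Huber, 1977.

Täuber, U. C., Howard, M. J., and Hinrichsen, H. Multicritical behavior in coupled directed percolation processes. *Physical Review Letters*, 1998, **80**, 2165–2168. arXiv:cond-mat/9709057.

Venkatraman, A., Hebert, M., and Bagnell, J. A. Improving multi-step prediction of learned time series models. *Proceedings of AAAI*, 2015.
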